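\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\W}{\mathbb W}
\newcommand{\V}{\mathbb V}
\newcommand{\tol}{\hat\varepsilon}

\title{Moving-horizon Estimation with Convex Costs:\\
Lower Bounds for Perfect and Imperfect Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds are derived for moving-horizon estimators of exponentially detectable nonlinear systems whose discounted least-squares cost is convex. Let $N$ be the horizon, $\eta$ the discount factor, $\mu\ge1$ the weight of the prediction, $\omega>\mu$ the weight of the system noise, and $q=\mu\eta^N$. The known guarantees ask for $4q<1$ and, if the minimization is stopped early, for a gradient tolerance that is exponentially small in $N$. Three results are proved. (i) If $4q>1$ and $\omega$ is large, the error of the exact estimator may fail to converge, even with stable linear dynamics and a strongly convex cost. (ii) If $4q<1$, the gradient method with exact line search and tolerance $\tol$ has a worst-case error floor that tends to $\tol/(\sqrt q\,(1-2\sqrt q))$ as $\omega\to\infty$. This floor grows exponentially with $N$ for every fixed $\omega>\mu/(1-\eta)$. (iii) With Armijo backtracking of parameter $1/2$, the floor is below $8\tol$ whenever $4q<1$. Worst cases are taken over the systems compatible with the weights. The examples behind (i) and (ii) have $N+1$ and $N+3$ states, and the latter evolves in a compact set.
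\end{abstract}

\section{Introduction}

We ask how far the stability conditions of Alessandri \cite{Ale25} for moving-horizon estimation (MHE) can be relaxed. For a quadratic cost with discount factor $\eta$ and prediction weight $\mu$, they require a horizon $N$ with $4\mu\eta^N<1$. If the cost is convex, the gradient method with exact line search may be stopped as soon as the gradient has norm at most
\begin{equation}\label{eq:oldtol}
\varepsilon\,\eta^{N/2}\sqrt{1-4\mu\eta^N}\,,
\end{equation}
at the price of a residual error $\varepsilon$. The factor $4$ comes from a triangle inequality and the factor $\eta^{N/2}$ from Young's inequality. Neither is needed for linear systems, as we will see, so one may expect convexity to remove both. We show that it does not.

The detectability notion behind these results is incremental input/output-to-state stability \cite{SW97,ART21}. It was combined with discounted costs in \cite{KM18,KM23}, and stability was transferred from full information estimation to MHE in \cite{KM23,Hu24}. The horizon condition with the constant $4$ is due to Schiller et al.\ \cite{SMKZM23}, who also show that it improves on earlier ones. Estimators that perform few descent iterations or rely on an auxiliary observer are studied in \cite{AG17,GGE23,SM23}. All these works provide sufficient conditions. In predictive control, horizon bounds are known to be tight over classes of systems \cite{Gru09}. We are not aware of a corresponding result for the constant $4$ or for \eqref{eq:oldtol}, with or without convexity.

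Let $\omega>\mu\ge1$, where $\omega$ is the weight of the system noise, and put $q=\mu\eta^N$. For $4q>1$ and large $\omega$, we construct a system with a strongly convex cost on which the exact estimator does not converge. For $4q<1$, we bound the worst-case residual error of exact line search with tolerance $\tol$ from above and from below. As $\omega\to\infty$, the two bounds meet at
\[
\frac{\tol}{\sqrt q\,(1-2\sqrt q)}\,.
\]
Hence the constant $4$ and the order $\eta^{N/2}$ are optimal among conditions that, like those of \cite{Ale25,SMKZM23}, do not depend on the size of $\omega$. The loss for long horizons is caused by the line search: with backtracking, the residual error stays below $8\tol$. The state dimension of our examples grows linearly with $N$. The first example is global, while in the second the true state ranges over a compact invariant set.

Three ideas are borrowed from outside estimation theory. Our output maps contain a screw line in the sense of von Neumann and Schoenberg \cite{vNS41}. Steering exact line search by prescribing gradients at the vertices of a polygon goes back to the counterexamples of Bolte and Pauwels \cite{BP22}. Their interpolation theorem does not apply here, because our cost has to be a sum of squares that remains convex for all measurements the plant can produce. Lastly, the result on backtracking uses a standard distance estimate for sufficient-decrease steps \cite{BGIS95,BT09}.

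Section \ref{sec:perfect} treats the horizon under perfect optimization, and Section \ref{sec:imperfect} the residual error under imperfect optimization. The bounds are evaluated in Section \ref{sec:num}, and Section \ref{sec:concl} lists what remains open.

We write $|x|$ for the Euclidean norm and $x^{(j)}$ for the $j$-th component of $x$. Gradients are always Euclidean. Moreover, $a\wedge b:=\min(a,b)$ and $a_+:=\max(a,0)$. A matrix is Schur if its spectral radius is less than one.

\section{Horizon Length with Perfect Optimization}\label{sec:perfect}

Consider
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t)+w_t\,,\qquad y_t=h(x_t)+v_t\,,\qquad t=0,1,\ldots
\end{equation}
with $x_t\in\X\subseteq\R^n$, $w_t\in\W\subseteq\R^n$, and $v_t\in\V\subseteq\R^m$. The maps $f$ and $h$ are continuously differentiable on $\R^n$, the noise sets contain the origin, and $f(\X)+\W\subseteq\X$. Throughout, $N\ge1$, $\eta\in(0,1)$, $\nu>0$, $1\le\mu<\omega$, and
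\begin{equation}\label{eq:par}
q:=\mu\eta^N\,,\qquad \theta:=1-\mu/\omega\,,\qquad \gamma:=\sqrt{q\,\theta^{N+1}}\,.
\end{equation}
Note that $\gamma\uparrow\sqrt q$ as $\omega\to\infty$.

At time $t\ge1$ the window has length $M=t\wedge N$. The decision variable $z=(\hat x_{t-M},\hat w_{t-M},\ldots,\hat w_{t-1})$ generates the states $\hat x_{i+1}=f(\hat x_i)+\hat w_i$. The cost of \cite{Ale25} is
\begin{equation}\label{eq:cost}
J_t(z)=\|z-\bar z\|^2+R_t(z)\,,\qquad
R_t(z):=\nu\sum_{i=t-M}^{t-1}\eta^{t-1-i}|y_i-h(\hat x_i)|^2\,,
\end{equation}
where $\bar z=(\bar x_{t-M},0,\ldots,0)$ and
\[
\|z\|^2:=\mu\eta^M|\hat x_{t-M}|^2+\omega\sum_{i=t-M}^{t-1}\eta^{t-1-i}|\hat w_i|^2\,.
\]
The inner product of $\|\cdot\|$ is denoted by $\langle\cdot,\cdot\rangle$. The estimator selects a point $\hat z$ and returns its terminal state as the estimate $\hat x_{t|t}$. In this section $\hat z$ minimizes $J_t$. The prediction is $\bar x_{t-M}=\hat x_{t-M|t-M}$, where $\hat x_{0|0}=\bar x_0$ is given. We write
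\[
e_t:=|x_t-\hat x_{t|t}|\,,\qquad z^\circ:=(x_{t-M},w_{t-M},\ldots,w_{t-1})\,,\qquad \Delta:=\hat z-z^\circ .
\]

\begin{assumption}\label{as:ioss}
Any two solutions of the state equation, with initial states and system noises in $\R^n$, satisfy for all $t\ge1$
\[
|x_t-x_t'|^2\le\mu\eta^t|x_0-x_0'|^2+\sum_{i=0}^{t-1}\eta^{t-1-i}\Big(2\nu|h(x_i)-h(x_i')|^2+\omega|w_i-w_i'|^2\Big).
\]
\end{assumption}

\begin{assumption}\label{as:convex}
The cost \eqref{eq:cost} is convex on $\R^{n(M+1)}$ for every $M\le N$, every prediction, and all $y_i\in h(\X)+\V$.
\end{assumption}

A system that satisfies both assumptions is called \emph{admissible}.

\begin{remark}
Assumption \ref{as:ioss} is incremental uniform exponential input/output-to-state stability with constants $c_x\le\mu$, $c_v\le2\nu$, and $c_w\le\omega$, as in \cite[Theorem 2]{Ale25}.\footnote{In \cite[Definition 3]{Ale25} the output difference includes the measurement noises. The systems of Theorems \ref{th:horizon} and \ref{th:lower} also satisfy that version if their linear output component is taken to be noise-free, since no other component is used to verify Assumption \ref{as:ioss}.} Both assumptions cover all values of the decision variable, because the gradient method does not project its iterates. The measurements in Assumption \ref{as:convex} must be restricted, however. Letting $y_i$ tend to infinity in opposite directions shows that convexity for all $y_i\in\R^m$ forces each $h(\hat x_i)$ to be affine in $z$.
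\end{remark}

\begin{definition}\label{def:floor}
An estimator is \emph{$\varepsilon$-practically exponentially robustly stable}, or $\varepsilon$-stable for short, if there are $C>0$ and $\lambda\in(0,1)$ such that
\[
e_t\le C\lambda^te_0+C\sum_{i=0}^{t-1}\lambda^{t-1-i}\big(|v_i|+|w_i|\big)+\varepsilon\,,\qquad t\ge1,
\]
for all $x_0,\bar x_0\in\X$, $v_i\in\V$, and $w_i\in\W$. Its \emph{error floor} is the infimum of such $\varepsilon\ge0$.
\end{definition}

The formulation with squared norms in \cite[Definition 4]{Ale25} gives the same infimum. If $4q<1$, perfect optimization gives a $0$-stable estimator \cite{SMKZM23,Ale25}.

The idea of the converse is as follows. Let the true state be $0$, let the prediction be $1/2$, and suppose that the output misfit of a candidate $s\in[0,1]$ is $s(1-s)$. The cost $(s-1/2)^2+s(1-s)$ is then constant, and in particular convex. A slight increase of the prediction moves the minimizer to $s=1$, which doubles the error. The first lemma produces a smooth output map that behaves in this way around every true state.

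\begin{lemma}\label{lem:curve}
For every $\rho\in(0,1)$ there are $\sigma_0\in(0,1)$ and a vector $G$ of trigonometric polynomials such that $G(0)=0$ and $\phi:=|G|^2$ satisfies
\[
|G(s)-G(s')|^2=\phi(s-s')\,,\qquad \phi''\ge-2\sigma_0\,,\qquad \phi'(1)=-\rho\,.
\]
For each $\sigma>\sigma_0$ there is $\bar v>0$ such that $s\mapsto|G(s)-G(s')-v|^2+\sigma s^2$ is convex for all $s'\in\R$ and $|v|\le\bar v$.
\end{lemma}

\begin{proof}
Fix $P\in(1,2-\rho)$ and let
\[
\phi_K(s)=\sum_{k=1}^Ka_k\Big(1-\cos\frac{2\pi ks}{P}\Big),\qquad a_k=\Big(1-\frac k{K+1}\Big)\frac{P^2}{\pi^2k^2}\,.
\]
Then $1+\phi_K''/2$ is a Fej\'er kernel, so $\phi_K''\ge-2$. Recall that $\sum_{k\ge1}k^{-1}\sin k\vartheta=(\pi-\vartheta)/2$ for $\vartheta\in(0,2\pi)$. Taking Ces\`aro means at $\vartheta=2\pi/P$ gives $\phi_K'(1)\to P-2<-\rho$. Fix $K$ with $\phi_K'(1)<-\rho$, put $\sigma_0=\rho/|\phi_K'(1)|$, and let $G$ consist of the pairs
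\[
\sqrt{\sigma_0a_k/2}\,\Big(\cos\frac{2\pi ks}{P}-1\,,\ \sin\frac{2\pi ks}{P}\Big),\qquad k=1,\ldots,K.
\]
Then $|G(s)-G(s')|^2=\sigma_0\phi_K(s-s')$, which gives the three properties. Finally, the second derivative of $|G(s)-G(s')-v|^2$ in $s$ equals $\phi''(s-s')-2v^\top G''(s)$, and $G''$ is bounded.
\end{proof}

The second lemma turns a static least-squares problem into an estimation problem in which it recurs every $N$ steps. A map $H:\R^d\to\R^m$ is called \emph{tame on} $U\subseteq\R^d$ if there are $\sigma\in(0,1)$ and $\bar v>0$ such that
\[
\xi\mapsto|H(\xi)-H(\xi')-v|^2+\sigma|\xi|^2
\]
is convex on $\R^d$ for all $\xi'\in U$ and $|v|\le\bar v$.

Given $b\in\R^d\setminus\{0\}$, let $a=\sqrt{\eta\theta}$ and $\kappa=|b|/a^N$. For $x=(\xi,r)\in\R^d\times\R^{N-1}$, set $r^{(0)}:=\kappa\xi^{(1)}$ and
\begin{equation}\label{eq:A}
Ax:=a\Big(r^{(N-1)}\frac b{|b|}\,,\ r^{(0)},\ldots,r^{(N-2)}\Big).
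\end{equation}
Thus $\xi^{(1)}$ passes through a delay line and returns to the first block, in the direction of $b$, after $N$ steps:
\begin{equation}\label{eq:AN}
A^N(\xi,0)=\xi^{(1)}(b,0)\,.
\end{equation}

\begin{lemma}\label{lem:embed}
Let $d\ge2$ and suppose that
\begin{equation}\label{eq:b}
0<b^{(1)}<1\,,\qquad |b|^2\le q\theta^N\,,\qquad (b^{(d)})^2\ge(1-\theta)|b|^2 .
\end{equation}
Let $H$ be continuously differentiable and tame on $U$, with $H(0)=0$ and with one component equal to $L\xi^{(d)}$, where $L^2\ge\omega/2$. Put $f(x)=Ax$ and $h(x)=\sqrt{\mu\eta/\nu}\,H(\xi)$. Then:
\begin{enumerate}
\item[(i)] $A$ is Schur and Assumption \ref{as:ioss} holds.
\item[(ii)] If $\X\subseteq U\times\R^{N-1}$ and $\V$ is a small enough ball about the origin, all the costs in Assumption \ref{as:convex} are strongly convex.
\item[(iii)] Let $M=N$, let all measurements vanish, and let the prediction be $(b,0)$. At $z=(\xi,0,\ldots,0)$ we have $J_t(z)=q\Psi(\xi)$ and $\nabla J_t(z)=(q\nabla\Psi(\xi),0,\ldots,0)$, where
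\[
\Psi(\xi):=|\xi-b|^2+|H(\xi)|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We repeatedly use Young's inequality in the form
\begin{equation}\label{eq:young}
|u+u'|^2\le|u|^2/\theta+(\omega/\mu)|u'|^2 .
\end{equation}

(i) We have $A^{N+1}=b^{(1)}A$, so $A$ is Schur. Let $S(x)=\mu(\xi^{(1)})^2+|r|^2\le\mu|x|^2$. By \eqref{eq:b} we have $\kappa^2\le\mu$, and hence $|Ax|^2\le\eta\theta S(x)$. For $\tilde x=(\tilde\xi,\tilde r)=Ax+w$ it follows that
\begin{equation}\label{eq:last}
|\tilde x|^2\le\eta S(x)+\omega|w|^2 .
\end{equation}
Write $Ax=(sb/|b|,r')$, so that $|Ax|^2=s^2+|r'|^2$. Since $(b^{(1)})^2\le\theta|b|^2$, inequality \eqref{eq:young} gives
\[
\mu(\tilde\xi^{(1)})^2\le\mu s^2+\omega(w^{(1)})^2\,,\qquad
|\tilde r|^2\le|r'|^2/\theta+\omega\sum_{j>d}(w^{(j)})^2 .
\]
Moreover $sb^{(d)}/|b|=\tilde\xi^{(d)}-w^{(d)}$, so the last condition in \eqref{eq:b} yields
\[
(\mu-1)s^2\le\frac{(\mu-1)\omega}{\mu}\big(\tilde\xi^{(d)}-w^{(d)}\big)^2\le\omega(w^{(d)})^2+\omega(\mu-1)(\tilde\xi^{(d)})^2 .
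\]
The two sides of the second inequality differ by $(\omega/\mu)(w^{(d)}+(\mu-1)\tilde\xi^{(d)})^2$. Combining the three estimates, we get
\begin{equation}\label{eq:storage}
S(\tilde x)\le\eta S(x)+\omega|w|^2+\omega\mu(\tilde\xi^{(d)})^2 .
\end{equation}
Along a solution, use \eqref{eq:last} for the last step and \eqref{eq:storage} for the earlier ones:
\[
|x_t|^2\le\mu\eta^t|x_0|^2+\sum_{i=0}^{t-1}\eta^{t-1-i}\Big(\omega\mu\eta\,(\xi_i^{(d)})^2+\omega|w_i|^2\Big).
\]
By linearity this applies to the difference of two solutions. Assumption \ref{as:ioss} follows, because $2\nu|h(x)-h(x')|^2\ge2\mu\eta L^2((\xi-\xi')^{(d)})^2$ and $2L^2\ge\omega$.

(ii) Number the window by $i=0,\ldots,M-1$, and let $(\xi_i,r_i)$ be the states generated by $z$. They depend linearly on $z$. We claim that
\begin{equation}\label{eq:budget}
F(z):=\mu\sum_{i=0}^{M-1}\eta^{M-i}|\xi_i|^2\le\|z\|^2 .
\end{equation}
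A return through the delay line takes $N$ steps, so $\xi_0,\ldots,\xi_{M-1}$ do not change if $\kappa$ is replaced by $0$. After this replacement, \eqref{eq:young} gives
\[
|\xi_{i+1}|^2+|r_{i+1}|^2\le\eta|r_i|^2+(\omega/\mu)|\hat w_i|^2 .
\]
Multiply by $\mu\eta^{M-1-i}$, sum over $i=0,\ldots,M-2$, and add $\mu\eta^M|\xi_0|^2$. The terms in $r_i$ telescope, and \eqref{eq:budget} follows. Now
\[
J_t=(R_t+\sigma F)+\big(\|z-\bar z\|^2-\sigma F\big).
\]
The first summand is convex by tameness. The second is a quadratic function whose quadratic part is at least $(1-\sigma)\|z\|^2$.

(iii) At such a point, $r_0=0$, $\hat w_i=0$ for all $i$, and $\xi_i=0$ for $1\le i\le N-1$. Hence $J_t-q\Psi(\xi_0)$ is a sum of squares of differentiable functions that vanish at that point.
\end{proof}

We will also use \emph{scaling by $T>0$}, which replaces $h$ by $Th(\cdot/T)$ and multiplies $\X$, $\W$, $\V$, and the prediction by $T$. Since $f$ is linear, scaling preserves admissibility. It turns the cost into $T^2J_t(z/T)$, and so multiplies minimizers, gradients, and errors by $T$.

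\begin{theorem}\label{th:horizon}
Let $4\mu\eta^N(1-\mu/\omega)^{N+1}>1$ and $E>0$. There is an admissible system with the following properties.
\begin{enumerate}
\item[(a)] $n=N+1$, $\X=\W=\R^n$, and $\V$ is the ball of radius $E$.
\item[(b)] $f$ is linear and Schur, $h$ is real analytic and globally Lipschitz, and all costs are strongly convex.
\item[(c)] For $x_0=0$, zero noises, and some $\bar x_0$, perfect optimization gives $e_{jN}\ge E$ for all $j\ge0$.
\end{enumerate}
In particular, if $4\mu\eta^N>1$, such a system exists for all sufficiently large $\omega$.
\end{theorem}

\begin{proof}
The hypothesis says that $\gamma>1/2$. Choose $\beta\in(1/2,\gamma\wedge1)$, and put $\chi=\beta\sqrt{(1-\theta)/\theta}$ and $b=(\beta,\chi)$. Then $|b|^2=\beta^2/\theta$, so \eqref{eq:b} holds. Take $G$ from Lemma \ref{lem:curve} with $\rho=2-2\beta$, take $L^2=\omega/2$, and let $H(\xi)=(G(\xi^{(1)}),L\xi^{(2)})$. This map is tame on $\R^2$. Lemma \ref{lem:embed} provides an admissible system with $\X=\W=\R^n$ that satisfies (b).

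The gradient of
\[
\Psi(\xi)=(\xi^{(1)}-\beta)^2+\phi(\xi^{(1)})+(\xi^{(2)}-\chi)^2+L^2(\xi^{(2)})^2
\]
vanishes at $\xi^*=(1,\chi/(1+L^2))$. Let $\bar x_0=(b,0)$. By parts (ii) and (iii) of the lemma, $(\xi^*,0,\ldots,0)$ is the unique minimizer of $J_N$. By \eqref{eq:AN}, $\hat x_{N|N}=(b,0)$. The same problem therefore recurs at times $2N,3N,\ldots$, and $e_{jN}=|b|$ for all $j$. It remains to scale by a large $T$ and to restrict $\V$ to the ball of radius $E$.
\end{proof}

\begin{remark}
For $\mu=1$, inequality \eqref{eq:last} shows that $|x-x'|^2$ is a Lyapunov function in the sense of \cite[Assumption 1]{SMKZM23}, with $Q=\omega I$ and $R=2\nu I$. The cost used there is then $2J_t$. Thus the constant in the condition $4\eta^N<1$ of \cite[Remark 3]{SMKZM23} cannot be lowered either. Since $A$ is Schur, an estimator that ignored the measurements would converge on this example.
\end{remark}

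\begin{remark}\label{rem:linear}
The nonlinearity is essential. If $f$ and $h$ are linear and the noises vanish, then for $t\ge N$ the identity $\nabla J_t(\hat z)^\top\Delta=0$ gives
\[
\|\Delta\|^2+R_t(\hat z)=\langle\Delta,\bar z-z^\circ\rangle\le\sqrt q\,e_{t-N}\|\Delta\|\,.
\]
Hence $e_t^2\le\|\Delta\|^2+2R_t(\hat z)\le2\sqrt q\,e_{t-N}\|\Delta\|-\|\Delta\|^2\le q\,e_{t-N}^2$, and $q<1$ suffices for convergence.
\end{remark}

\section{Error Floor with Imperfect Optimization}\label{sec:imperfect}

We now compute $\hat z$ by the gradient method
\begin{equation}\label{eq:gd}
z_0=\bar z\,,\qquad z_{k+1}=z_k-\alpha_k\nabla J_t(z_k)\,,
\end{equation}
stopped at the first iterate with $|\nabla J_t(z_k)|\le\tol$. Under the \emph{minimization rule}, or exact line search, $\alpha_k\ge0$ minimizes $J_t(z_{k+1})$. This is \cite[Algorithm 2]{Ale25}. Under the \emph{backtracking rule}, $\alpha_k$ is the largest of $1,1/2,1/4,\ldots$ such that
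\begin{equation}\label{eq:armijo}
J_t(z_{k+1})\le J_t(z_k)-\frac{\alpha_k}2|\nabla J_t(z_k)|^2 .
\end{equation}
The sublevel sets of $J_t$ are bounded, and under either rule all limit points of \eqref{eq:gd} are stationary \cite[Proposition 1.2.1]{Ber99}. So the method stops whenever $\tol>0$.

We begin with an upper bound that holds for any solver. It refines the argument of \cite[Theorem 3]{Ale25}.

\begin{theorem}\label{th:upper}
Let the system be admissible, $4q<1$, and $\tol\ge0$. If $|\nabla J_t(\hat z)|\le\tol$ at each time, the estimator is $\varepsilon$-stable with
\[
\varepsilon=\frac{\tol}{\sqrt q\,(1-2\sqrt q)}\,.
\]
\end{theorem}

\begin{proof}
Put $q_M=\mu\eta^M$, and define $V,W\ge0$ by
\[
V^2=\nu\sum_{i=t-M}^{t-1}\eta^{t-1-i}|v_i|^2=R_t(z^\circ)\,,\qquad W^2=\omega\sum_{i=t-M}^{t-1}\eta^{t-1-i}|w_i|^2 .
\]
Assumption \ref{as:ioss} and the triangle inequality give
\begin{equation}\label{eq:eQ}
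e_t\le\sqrt Q+\sqrt2\,V\,,\qquad Q:=\|\Delta\|^2+2R_t(\hat z)\,.
\end{equation}
Expanding $\|\hat z-\bar z\|^2=\|\Delta+z^\circ-\bar z\|^2$, we obtain the identity
\begin{equation}\label{eq:Q}
Q=2\big(J_t(\hat z)-J_t(z^\circ)\big)+2V^2-\|\Delta\|^2-4\langle\Delta,z^\circ-\bar z\rangle\,.
\end{equation}
By convexity,
\begin{equation}\label{eq:gap}
J_t(\hat z)-J_t(z^\circ)\le\tol\,|\Delta|\,.
\end{equation}
Since $\omega>\mu$, we have $|\Delta|\le\|\Delta\|/\sqrt{q_M}$. Maximizing the resulting bound on \eqref{eq:Q} over $\|\Delta\|$ gives $Q\le(2\|z^\circ-\bar z\|+\tol/\sqrt{q_M})^2+2V^2$. As $\|z^\circ-\bar z\|\le\sqrt{q_M}\,e_{t-M}+W$, it follows that
\[
e_t\le2\sqrt{q_M}\,e_{t-M}+\tol/\sqrt{q_M}+2W+2\sqrt2\,V .
\]
Now $q\le q_M\le\mu$ and $\tol/\sqrt q=(1-2\sqrt q)\varepsilon$. With $\lambda^N=2\sqrt q$ and a constant $C$, we therefore have
\begin{equation}\label{eq:rec}
(e_t-\varepsilon)_+\le C\sum_{i=t-M}^{t-1}\big(|v_i|+|w_i|\big)+
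\begin{cases}
Ce_0\,,& t<N,\\
\lambda^N(e_{t-N}-\varepsilon)_+\,,& t\ge N.
\end{cases}
\end{equation}
Iterating \eqref{eq:rec} gives the bound of Definition \ref{def:floor}.
\end{proof}

To approach equality in this proof, $\hat z$ has to lie almost on the ray from the true state through the prediction, beyond the prediction, with its gradient pointing along that ray. A descent method started at the prediction seems unlikely to stop at such a point. We show that the minimization rule can reach it in four steps, by a detour through other coordinates.

\begin{theorem}\label{th:lower}
Let $\tol>0$ and $E>0$ satisfy $q(1-2\gamma)E<\gamma\,\tol$. There is an admissible system with the following properties.
\begin{enumerate}
\item[(a)] $n=N+3$, $\X$ is a compact convex neighborhood of the origin, and $\W$ and $\V$ are balls of positive radius.
\item[(b)] $f$ is linear and Schur, $h$ and its Jacobian are globally Lipschitz, and all costs are strongly convex.
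\item[(c)] For $x_0=0$, zero noises, and some $\bar x_0\in\X$, method \eqref{eq:gd} with the minimization rule stops after four steps at each time $jN$, $j\ge1$, and $e_{jN}\ge E$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof has five steps.

\emph{Step 1: normalization.} Choose $\beta\in(0,\gamma\wedge\frac12)$ and $\rho\in(0,1)$ so close to the right endpoints that
\begin{equation}\label{eq:g}
0<g:=2-2\beta-\rho<\tau:=\frac{\beta\,\tol}{qE}\,.
\end{equation}
For $\gamma<1/2$ this is possible by hypothesis, and for $\gamma\ge1/2$ because $g$ can be made arbitrarily small. After scaling by $T=E/\beta$, it suffices to obtain $e_{jN}\ge\beta$ with the tolerance $\tol/T=q\tau$. We will apply Lemma \ref{lem:embed} with $d=4$, so the stopping test will read $|\nabla\Psi|\le\tau$. Take $G$, $\phi$, and $\sigma_0$ from Lemma \ref{lem:curve}.

\emph{Step 2: the path.} Put
\[
\zeta=\frac\beta4\sqrt{\frac{1-\theta}\theta}\,,\qquad c_1=1+2\zeta\,,\qquad c_2=\sqrt{c_1^2+\zeta^2}\,,\qquad c_3=\frac{c_1^2-\zeta^2}{c_2}\,,
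\]
and define
\begin{align*}
u_0&=(0,\ c_3,\ c_1,\ -\zeta)\,, & u_1&=(0,\ c_2,\ -c_1,\ -\zeta)\,,\\
u_2&=(1-\beta,\ -c_2,\ -c_1,\ -\zeta)\,, & u_3&=(0,\ -c_3,\ c_1,\ -\zeta)\,.
\end{align*}
Then $u_k^\top u_{k+1}=0$ for $k=0,1,2$. For $L>0$ to be fixed shortly, let $\delta=4\zeta/L^2$ and
\[
p_0=b:=(\beta,0,0,4\zeta+\delta)\,,\qquad p_{k+1}=p_k+u_k\,,\qquad\text{so that}\quad p_4=(1,0,0,\delta)\,.
\]
The values of $u_k^\top(p-p_k)$ at the six points $p=p_0,\ldots,p_4,0$ are
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|cccc}
p& k=0&k=1&k=2&k=3\\ \hline
p_0&0&0&2c_1^2-2\zeta^2&c_1^2+c_3^2-3\zeta^2\\
p_1&|u_0|^2&0&0&2c_1^2-2\zeta^2\\
p_2&|u_0|^2&|u_1|^2&0&0\\
p_3&4\zeta^4/c_2^2&|u_1|^2&|u_2|^2&0\\
p_4&4\zeta^2&4\zeta^2&|u_2|^2&|u_3|^2\\
0&4\zeta^2+\zeta\delta&4\zeta^2+\zeta\delta&2c_2^2+\zeta\delta-\beta(1-\beta)&|u_3|^2+\zeta\delta
\end{array}
\]
Since $c_1>\max(1,2\zeta)$, all entries are positive except those with $p=p_k$ or $p=p_{k-1}$.

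Let $\Psi_0(\xi)=|\xi-b|^2+\phi(\xi^{(1)})+L^2(\xi^{(4)})^2$. Then
\[
\nabla\Psi_0(\xi)=\Big(2(\xi^{(1)}-\beta)+\phi'(\xi^{(1)})\,,\ 2\xi^{(2)},\ 2\xi^{(3)},\ 2(1+L^2)(\xi^{(4)}-\delta)\Big),
\]
and in particular $\nabla\Psi_0(p_4)=(g,0,0,0)$. For $k=1,2,3$, the product $u_{k-1}^\top\nabla\Psi_0(p_k)$ equals $-2(4-k)(1+L^2)\zeta^2$ plus a term that does not depend on $L$. Moreover, $|b|^2\to\beta^2/\theta<q\theta^N$ as $L\to\infty$, and $b^{(4)}\ge4\zeta$ implies the last condition in \eqref{eq:b}. We can thus fix $L^2\ge\omega/2$ so large that \eqref{eq:b} holds and
\begin{equation}\label{eq:down}
u_{k-1}^\top\nabla\Psi_0(p_k)<0\,,\qquad k=1,2,3.
\end{equation}

For $k=0,\ldots,3$ and $\Lambda>0$, define
\[
n_k=\Lambda u_k+\nabla\Psi_0(p_k)\,,\qquad \ell_k(\xi)=n_k^\top(\xi-p_k)\,.
\]
By \eqref{eq:down}, $\ell_k(p_{k-1})>0$ for $k\ge1$ and every $\Lambda$. By the table, we can fix $\Lambda$ so large that $\Lambda|u_k|>\tau$ for all $k$ and, for some $s_0>0$,
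\begin{equation}\label{eq:exposed}
\ell_k(p)\ge s_0\qquad\text{for all }p\in\{0,p_0,\ldots,p_4\}\setminus\{p_k\}\,.
\end{equation}

\emph{Step 3: outputs that steer the gradient.} We add one output for each of $p_0,\ldots,p_3$. It changes the gradient at that point by $-n_k$ and uses up only a small part of the convexity. Choose $\sigma_1>0$ with
\begin{equation}\label{eq:sigma}
\sigma_0+\sigma_1\sum_{k=0}^3|n_k|^2<1 .
\end{equation}
For $s_1>s_0$, let
\[
B(s)=\sqrt{\sigma_1}\Big(s_1-\sqrt{s_1^2-(s_0-s)^2}\Big),\qquad 0\le s\le s_0\,.
\]
Extend $B$ by zero for $s>s_0$, and by its tangent line at $0$ for $s<0$. Then $B$ is convex and nonincreasing, and $B$ and $B'$ are Lipschitz. The quantity
\[
2B(0)B'(0)=-2\sigma_1s_0\Big(\frac{s_1}{\sqrt{s_1^2-s_0^2}}-1\Big)
\]
takes every negative value as $s_1$ ranges over $(s_0,\infty)$. Fix $s_1$ so that it equals $-1$.

Let $Y=\sqrt{\sigma_1}\,s_1$, so that $Y>B(0)$. The function $(B(s)-Y)^2+\sigma_1s^2$ is continuously differentiable, affine on $[0,s_0]$, and a convex quadratic on either side of this interval. Hence it is convex. Adding $2(Y-y)B(s)$ and a constant shows that
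\begin{equation}\label{eq:Bconvex}
s\mapsto(B(s)-y)^2+\sigma_1s^2\quad\text{is convex for every }y\le Y .
\end{equation}
We define
\[
H(\xi)=\Big(G(\xi^{(1)})\,,\ L\xi^{(4)},\ B(\ell_0(\xi)),\ldots,B(\ell_3(\xi))\Big).
\]
By \eqref{eq:exposed}, $H(0)=0$.

\emph{Step 4: admissibility.} Let $\mathcal P$ be the convex hull of $0,p_0,\ldots,p_4$. On $\mathcal P$ we have $\ell_k\ge0$, and so $B\circ\ell_k\le B(0)$. Hence $B\circ\ell_k\le(B(0)+Y)/2$ for all $k$ on an open neighborhood $U$ of $\mathcal P$. If $\xi'\in U$ and $|v|\le(Y-B(0))/2$, the last four components of $H(\xi')+v$ are therefore at most $Y$. Since $|n_k|^2|\xi|^2-\ell_k(\xi)^2$ is convex, Lemma \ref{lem:curve}, \eqref{eq:sigma}, and \eqref{eq:Bconvex} show that $H$ is tame on $U$.

Take $f$ and $h$ from Lemma \ref{lem:embed}. On $\mathcal P$ we have $0\le\xi^{(1)}\le1$, and $\mathcal P$ contains the segment from $0$ to $b$. By \eqref{eq:A}, the set
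\[
\X_0=\mathcal P\times\prod_{j=1}^{N-1}[0,\kappa a^j]
\]
is invariant under $A$. As $A$ is Schur, it is a strict contraction in some norm. Let $\mathcal B$ be a closed ball about the origin in that norm, so small that $\X:=\X_0+\mathcal B$ lies in $U\times\R^{N-1}$. Let $\W$ be a Euclidean ball with $A\mathcal B+\W\subseteq\mathcal B$. Then $A\X+\W\subseteq\X$. With $\V$ as in Lemma \ref{lem:embed}(ii), the system is admissible and satisfies (a) and (b).

\emph{Step 5: the iterates.} Let $\bar x_0=(b,0)\in\X$, and consider $t=N$. By Lemma \ref{lem:embed}(iii), method \eqref{eq:gd} reduces to the same method for the strictly convex function
\[
\Psi=\Psi_0+\sum_{k=0}^3(B\circ\ell_k)^2 ,
\]
started at $p_0$. From \eqref{eq:exposed} and $2B(0)B'(0)=-1$ we get
\[
\nabla\Psi(p_k)=\nabla\Psi_0(p_k)-n_k=-\Lambda u_k\quad(k\le3)\,,\qquad \nabla\Psi(p_4)=(g,0,0,0)\,.
\]
For $k\le3$ the stopping test fails at $p_k$, and the search direction is $u_k$. Since $u_k^\top\nabla\Psi(p_{k+1})=0$, the unique minimizer along this direction is $p_{k+1}$. At $p_4$ the test is met, by \eqref{eq:g}. By \eqref{eq:AN}, $\hat x_{N|N}=(b,0)$. The same computation recurs at every time $jN$, and $e_{jN}=|b|\ge\beta$.
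\end{proof}

Let $\mathcal E$ be the supremum of the error floor of the minimization rule over all admissible systems, for given $N,\eta,\mu,\nu,\omega$, and $\tol>0$. Theorems \ref{th:upper} and \ref{th:lower} give the following.

\begin{corollary}\label{cor:floor}
If $2\gamma\ge1$, then $\mathcal E=\infty$. If $4q<1$, then
\begin{equation}\label{eq:two}
\frac{\gamma\,\tol}{q\,(1-2\gamma)}\le\mathcal E\le\frac{\tol}{\sqrt q\,(1-2\sqrt q)}\,,
\qquad\text{and hence}\qquad
\lim_{\omega\to\infty}\mathcal E=\frac{\tol}{\sqrt q\,(1-2\sqrt q)}\,.
\end{equation}
In all cases $\mathcal E\ge\tol\sqrt{\theta/\mu}\,(\theta/\eta)^{N/2}$. For fixed weights with $\omega>\mu/(1-\eta)$, this grows exponentially with $N$.
\end{corollary}

The limit in \eqref{eq:two} is smallest at $q=1/16$, where it equals $8\tol$. Beyond that point, lengthening the horizon at a fixed tolerance makes it worse.

\begin{remark}
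Theorem 3 of \cite{Ale25} asks for the margins $\mu\ge c_x+1$ and $\omega\ge c_w+\eta$. They affect the lower bound only by a constant factor. Given $\mu\ge2$, apply Theorem \ref{th:lower} after multiplying $\mu,\nu,\omega$, and $\tol$ by $1-1/\mu$. This changes neither $\theta$ nor the iterates of the minimization rule, and the resulting system has both margins for the original weights. The larger tolerances used in \cite{Ale25} for $t\le N$ are handled by increasing $\Lambda$. Thus a tolerance that guarantees $\varepsilon$-stability under these margins must satisfy
\[
\tol\le\frac{\mu}{\sqrt{\mu-1}}\;\theta^{-(N+1)/2}\,\varepsilon\,\eta^{N/2}.
\]
If $\omega\ge(N+2)\mu$, then $\theta^{-(N+1)/2}<2$. If also $8q\le1$, the tolerance \eqref{eq:oldtol} is optimal up to a factor that depends only on $\mu$.
\end{remark}

The exponential growth in Corollary \ref{cor:floor} disappears if we keep the cost, the initialization, and the stopping test, and change only the step size.

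\begin{theorem}\label{th:armijo}
Let the system be admissible, $4q<1$, and $\tol>0$. With the backtracking rule, the estimator is $\varepsilon$-stable with
\[
\varepsilon=\frac{2\tol}{1-3q}<8\tol\,.
\]
The constants $C$ and $\lambda$ of Definition \ref{def:floor} may depend on $N$.
\end{theorem}

\begin{proof}
We keep the notation of the proof of Theorem \ref{th:upper}. Let $s=|z^\circ-\bar z|$, so that $e_{t-M}\le s\le e_{t-M}+\sum_{i=t-M}^{t-1}|w_i|$. Let $\Delta_x$ be the initial-state block of $\Delta$. Maximizing the last two terms of \eqref{eq:Q} over the noise blocks of $\Delta$ gives
\begin{equation}\label{eq:Q2}
Q\le2\big(J_t(\hat z)-J_t(z^\circ)\big)+q_M\big(4s|\Delta_x|-|\Delta_x|^2\big)+4W^2+2V^2 .
\end{equation}
If $J_t(\hat z)\le J_t(z^\circ)$, the first two terms sum to at most $4q_Ms^2$.

Otherwise every iterate has a cost larger than $J_t(z^\circ)$. Convexity and \eqref{eq:armijo} then give
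\begin{align*}
|z_{k+1}-z^\circ|^2&\le|z_k-z^\circ|^2-2\alpha_k\big(J_t(z_k)-J_t(z^\circ)\big)+\alpha_k^2|\nabla J_t(z_k)|^2\\
&\le|z_k-z^\circ|^2-2\alpha_k\big(J_t(z_{k+1})-J_t(z^\circ)\big)\le|z_k-z^\circ|^2 .
\end{align*}
Hence $|\Delta_x|\le|\Delta|\le s$. By \eqref{eq:gap}, the first two terms of \eqref{eq:Q2} now sum to at most $2\tol s+3q_Ms^2$.

In both cases \eqref{eq:eQ} yields
\[
e_t\le\max\Big(2\sqrt{q_M}\,s\,,\ \sqrt{3q_Ms^2+2\tol s}\Big)+2W+2\sqrt2\,V .
\]
For $t<N$ the maximum is at most $(2\sqrt\mu+\frac12)s+\tol$, and $\tol\le\varepsilon$. For $t\ge N$, the inequality between the geometric and arithmetic means gives
\[
\sqrt{3qs^2+2\tol s}=\sqrt{s\,\big(3qs+(1-3q)\varepsilon\big)}\le\varepsilon+\frac{1+3q}2\,(s-\varepsilon)\,.
\]
So the maximum is at most $\varepsilon+\lambda^N(s-\varepsilon)_+$, where $\lambda^N=\max(2\sqrt q,(1+3q)/2)<1$. Thus \eqref{eq:rec} holds, and we conclude as before.
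\end{proof}

\begin{remark}
The proof uses the step sizes only through \eqref{eq:armijo}. On a quadratic cost the minimization rule satisfies \eqref{eq:armijo} with equality. For linear systems it therefore obeys Theorem \ref{th:armijo} as well, and the exponential growth cannot be observed on them.
\end{remark}

\begin{remark}
For large $\omega$, no step-size rule improves on Theorem \ref{th:armijo} by more than a constant factor. Use \eqref{eq:A} with $d=1$ and $b=1$, let $h(x)=\kappa\sqrt{\eta/(2\nu)}\,\xi$, and take $\X=\R^n$. By \eqref{eq:young}, $|Ax+w|^2\le\eta|x|^2+2\nu|h(x)|^2+\omega|w|^2$, so this linear system is admissible. With zero measurements, a full window, and the prediction $(\theta^N\tol,0)$, we have $|\nabla J_t(\bar z)|=\eta^N\kappa^2\theta^N\tol=\tol$. The method stops at once and, by \eqref{eq:AN}, reproduces the prediction. The floor is thus at least $\theta^N\tol$.
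\end{remark}

\section{Numerical Evaluation of the Bounds}\label{sec:num}

The values below come from the formulas above. They refer to the worst admissible system for the given weights, and no simulation is involved.

First let $\mu=1$, $\eta=0.99$, and $\omega=10^5$. By Remark \ref{rem:linear}, the noise-free error of the exact estimator converges for every admissible linear system and every $N\ge1$. Theorem \ref{th:horizon} provides a nonlinear counterexample for each $N\le137$, while $4q<1$ for $N\ge138$. The shortest horizon that works for all admissible systems is therefore exactly $138$.

Next take the weights of \cite[Section 4.1]{Ale25}, namely $\mu=2$, $\nu=70/3$, $\omega=2357/48$, and $\eta=7/16$. Theorem \ref{th:horizon} applies for $N=1,2$, so the choice $N\ge3$ made there cannot be improved on the basis of these weights alone. Table \ref{tab:floor} shows the bounds on the error floor. At $N=20$, the worst cases of the two step-size rules differ by a factor of more than $800$.

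\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
& $N=3$ & $N=5$ & $N=10$ & $N=20$\\
\midrule
Minimization rule, lower bound & 9.1 & 7.2 & 36 & 1779\\
Minimization rule, upper bound & 13.5 & 8.8 & 47 & 2755\\
Backtracking rule, upper bound & 4.1 & 2.3 & 2.1 & 2.1\\
\bottomrule
\end{tabular}
\caption{Bounds on the worst-case error floor in units of $\tol$, rounded outward.}
\label{tab:floor}
\end{table}

\section{Conclusion}\label{sec:concl}

Among guarantees that are uniform in the weight of the system noise, the constant $4$ in the horizon condition and the order $\eta^{N/2}$ of the tolerance for exact line search are optimal, even for strongly convex costs. With backtracking, the tolerance $\varepsilon/8$ suffices for every horizon with $4\mu\eta^N<1$.

Three questions remain open. For a fixed finite $\omega$, our bounds leave the gap between $\gamma$ and $\sqrt q$. The dimensions and Lipschitz constants of our examples are not uniform in $N$, so better guarantees may hold if these are bounded. Finally, Theorem \ref{th:lower} uses outputs that are steep near the boundary of $\X$, and we do not know whether it extends to $\X=\R^n$.

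\end{document}
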